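# Which Taylor Series Make Strictly Positive Definite Kernels Universal?

Claude

*Autonomous unpublished manuscript*

## Abstract

Christmann and Steinwart showed that $K\circ k$ is a universal kernel on a compact metric space $X$ if the continuous kernel $k$ has an injective feature map and all Taylor coefficients of the entire function $K$ are positive. We determine how many coefficients may vanish when $k$ is strictly positive definite. If $X$ is uncountable, an entire $K$ with non-negative coefficients makes every continuous strictly positive definite kernel universal if and only if the reciprocals of its positive exponents have a divergent sum. The counterexamples are not even characteristic, and on $[0,1]^d$ they are infinitely differentiable. If $X$ is countably infinite, the condition is that $K$ is not a polynomial. On any $X$, every non-polynomial $K$ works for such a kernel provided that the errors of best approximation of $\log k(x,x)$ by even polynomials in the normalized features are summable. This covers non-degenerate feature maps with Hölder continuous derivative. Examples on the circle show that neither the summability nor the Hölder continuity can be dropped.

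## 1 Introduction

Kernels for support vector machines (SVMs) on non-standard input spaces are often built in two stages. One first chooses a kernel $k(x,x')=\langle\rho(x),\rho(x')\rangle$ that suits the data, and then applies a power series $K$ with non-negative coefficients. The second stage serves to make the kernel *universal*, that is, to make its reproducing kernel Hilbert space (RKHS) dense in $C(X)$. This is the approximation property behind the consistency of SVMs [15]. The known results indicate a trade-off between the two stages:

- If $X$ is compact, $\rho$ is continuous and injective, and *all* coefficients of $K$ are positive, then $K\circ k$ is universal [4, Theorem 2.2]. Later work treats radial kernels, non-compact spaces and explicit choices of $\rho$, see [7, 13, 16, 21].
- For $\rho(x)=x$ on $[-1,1]$, the kernel $K\circ k$ is universal exactly when $K(0)>0$ and both the even and the odd exponents of $K$ satisfy the Müntz condition $\sum 1/n=\infty$, see [6, 19]. For strict positive definiteness, infinitely many exponents of each parity can replace the Müntz conditions [11].
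- If $\rho(X)$ lies on a Euclidean sphere, or on the smooth boundary of a symmetric convex body in $\mathbb R^d$, then infinitely many exponents of each parity already give universality. This follows from results on approximation by homogeneous polynomials [1, 17, 18].

The Müntz condition appears in the second case because all feature vectors lie on one line through the origin. A strictly positive definite kernel is at the other extreme, since its feature vectors are linearly independent. Such a kernel need not be universal [3, 14], but it interpolates every finite data set. One may therefore expect that very little is required of $K$, perhaps only that it is not a polynomial, as for activation functions of neural networks [8]. We know of no earlier result that decides this.

*We show that on every uncountable compact metric space the Müntz condition remains necessary, and we find a sharp regularity condition on $k$ under which it can be replaced by the requirement that $K$ is not a polynomial.*

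That the Müntz condition suffices is a short consequence of Müntz's theorem. The main task is the counterexample. We start from a measure on a ray whose moments vanish at the exponents of $K$. We then repeatedly cut it into pieces and move copies of the pieces to new rays. The new directions come from Prouhet's sets with equal power sums [20], so that polynomials of low degree cannot detect the move. High degrees are removed by small corrections, which the Clarkson–Erdős theorem [5] provides. In the limit all feature vectors are linearly independent and the measure is still non-zero.

Our positive result needs neither convexity nor finite dimension. Its proof, and the proof of its sharpness, borrow two devices from approximation with varying weights [12]: partial sums of the exponential series, and an estimate of Bernstein–Walsh type.

Section 2 states the results and applies them to the examples of [4]. Section 3 discusses what remains open, and Section 4 contains the proofs.

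## 2 Main results

Throughout, $X$ is a compact metric space, kernels are real-valued, and measures are finite signed Borel measures with total variation norm $\|\cdot\|$. A continuous kernel $k$ with RKHS $H$ is *characteristic* if the integrals of the functions in $H$ distinguish any two probability measures. Universal kernels are characteristic. A kernel is *strictly positive definite* if all its Gram matrices at distinct points are invertible. We call it *pairwise strict* if this holds for one and for two points, that is, if no feature vector vanishes and no two are proportional.

We consider functions
$$K(t)=\sum_{n=0}^\infty a_nt^n,\qquad t\in\mathbb R,\qquad a_n\ge 0, \tag{1}$$
and write $\Lambda(K):=\{n\ge1:a_n>0\}$.

**Theorem 2.1** *Let $X$ be uncountable and $K$ be of the form (1). The following are equivalent:*

*i) $\sum_{n\in\Lambda(K)}1/n=\infty$.*

*ii) $K\circ k$ is universal for every continuous strictly positive definite kernel $k$ on $X$.*

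*iii) $K\circ k$ is characteristic for every such kernel.*

*If i) fails and $X\subset\mathbb R^d$ has an interior point, then iii) fails for the restriction of a $C^\infty$ kernel on $\mathbb R^d$.*

For instance, take $K(t)=\sum_{j\ge0} t^{j^2}/(j^2)!$. There is a smooth strictly positive definite $k$ on $[0,1]$ for which $K\circ k$ does not distinguish two probability measures, and these can be taken mutually singular. Use them as equally likely classes with labels $\pm1$. The Bayes risk is zero, and the RKHS of $K\circ k$ interpolates every sample. Yet each of its functions satisfies $\mathbb E\,yf(x)=0$, and so has hinge risk at least $1$.

On countable spaces the answer is different.

**Theorem 2.2** *Let $X$ be countably infinite and $K$ be of the form (1). Then each of ii) and iii) in Theorem 2.1 holds if and only if $K$ is not a polynomial.*

We next give a condition on $k$ under which the Müntz condition is unnecessary. Let $V_n$ be the closed linear span in $C(X)$ of all products of $n$ functions from $H$, and let $V_0$ consist of the constants. A *gauge* is a strictly positive function $u\in V_2$. If $k$ is continuous and pairwise strict, then $u(x):=k(x,x)$ is a gauge, because $k(x,x)=\sum_l f_l(x)^2$ for an orthonormal basis $(f_l)$ of $H$, and the series converges uniformly by Dini's theorem. For a gauge $u$ we put
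$$\mathcal P_m:=u^{-m}V_{2m},\qquad E_m(k,u):=\inf_{h\in\mathcal P_m}\|\log u-h\|_\infty .$$
For $u(x)=k(x,x)$, the space $\mathcal P_m$ is the closure of the even polynomials of degree at most $2m$ in the coordinates of $\rho(x)/\|\rho(x)\|$. So $E_m$ measures how well the length of a feature vector can be read off from its direction.

**Theorem 2.3** *Let $k$ be a continuous, pairwise strict kernel on $X$ that has a gauge $u$ with*
$$\sum_{m=1}^\infty E_m(k,u)<\infty. \tag{2}$$
*Then $K\circ k$ is universal for every non-polynomial $K$ of the form (1).*

A kernel with constant diagonal has $E_m=0$, which is the familiar case of the sphere. Condition (2) also follows from smoothness, provided that no tangent direction merely rescales the feature vector.

**Corollary 2.4** *Let $X$ be a compact subset of a smooth finite-dimensional manifold. Let $\rho$ map this manifold into a Hilbert space and have a locally $\alpha$-Hölder continuous derivative for some $\alpha\in(0,1]$. Assume that $k(x,x'):=\langle\rho(x),\rho(x')\rangle$ is pairwise strict on $X$, and that $\partial_v\rho(x)\notin\mathbb R\rho(x)$ for all $x\in X$ and all tangent vectors $v\neq0$ at $x$. Then $K\circ k$ is universal on $X$ for every non-polynomial $K$ of the form (1).*

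By Theorem 2.1, the assumption on $\partial_v\rho$ cannot be omitted, even for $C^\infty$ kernels. The next result shows that no non-summable rate can replace (2), that $C^1$ is not enough in Corollary 2.4, and that polynomials must be excluded in both. We write $\mathbb T:=\mathbb R/2\pi\mathbb Z$.

**Theorem 2.5** *Let $(e_m)_{m\ge1}$ be positive and non-increasing with $\sum e_m=\infty$. There exist a real-analytic, translation invariant, strictly positive definite kernel $\kappa$ on $\mathbb T$ with $\kappa(y,y)=1$, a function $Q\in C(\mathbb T)$, and a non-polynomial $K$ of the form (1), such that the strictly positive definite kernel*
$$k(y,y'):=e^{Q(y)}\kappa(y,y')e^{Q(y')}$$
*has the following properties:*

*i) $E_m(k,u)\le e_m$ for all $m\geq 1$, where $u(y):=k(y,y)$.*

*ii) $K\circ k$ is not characteristic.*

*iii) No polynomial in $\kappa$ with non-negative coefficients is characteristic.*

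*There is also such a triple $(\kappa,Q,K)$ satisfying ii) and iii) for which $k$ has a $C^1$ feature map that meets all assumptions of Corollary 2.4 except Hölder continuity.*

Two remarks show where the counterexamples of Theorem 2.1 stop.

First, $k$ cannot itself be characteristic if $K$ has an exponent $n\geq2$. Indeed, let $k$ be characteristic and pairwise strict, and let $\mu\ne0$ annihilate $V_2$. The measures $f\mu$, $f\in H$, annihilate $H$, so they span a space of dimension at most one. Hence $\mu$ is a point mass, contradicting $k(x,x)>0$. Thus $V_2=C(X)$. Since the functions in $H$ have no common zero, $V_n=C(X)$ follows for all $n\ge2$.

Second, the obstruction disappears if $K$ is applied twice. If $\Lambda(K)$ is infinite and contains $a<b$, then $\Lambda(K\circ K)$ contains the numbers $na+j(b-a)$, $1\le j\le n$, for every $n\in\Lambda(K)$. They lie in $[n,nb]$, so their reciprocals sum to at least $1/b$. Hence $K\circ K$ satisfies the Müntz condition.

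We now return to the input spaces of [4].

**Example 1: probability measures.** Let $\Omega$ be a compact metric space with at least two points, and let $k_\Omega$ be a universal kernel on $\Omega$. On the set $\mathcal M_1(\Omega)$ of probability measures with the weak topology, consider $k(\mathrm P,\mathrm P'):=\iint k_\Omega\,d\mathrm P\,d\mathrm P'$. Universality of $k_\Omega$ shows that $k$ is pairwise strict and that $1\in V_1$. So $u=1$ is a gauge, and every non-polynomial $K$ gives a universal kernel. Polynomials fail, since their RKHSs are finite-dimensional on line segments.

**Example 2: Fourier transforms.** Let $\Omega\subset\mathbb R^d$ be as above and let $\lambda$ be a finite positive measure with support $\mathbb R^d$. The kernel $\operatorname{Re}\langle\hat{\mathrm P},\hat{\mathrm P}'\rangle_{L_2(\lambda)}$ arises in Example 1 from the universal kernel $k_\Omega(z,z')=\int\cos\langle z-z',t\rangle\,d\lambda(t)$. Again, exactly the non-polynomial $K$ make it universal.

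**Example 3: signals.** Let $(g_x)_{x\in X}\subset L_2([0,1])$ be non-zero signals, no two of them proportional, indexed by a compact set of parameters in $\mathbb R^d$. Suppose that $x\mapsto g_x$ has a Hölder continuous derivative near $X$, and that $g_x,\partial_1g_x,\dots,\partial_dg_x$ are linearly independent for each $x\in X$. By Corollary 2.4, $K(\langle g_x,g_{x'}\rangle)$ is universal for every non-polynomial $K$. The signals need not be normalized.

## 3 Discussion

If the inner kernel is only known to be continuous and strictly positive definite, Theorems 2.1 and 2.2 give the exact extent to which the coefficient assumption of [4, Theorem 2.2] can be relaxed. On uncountable spaces, the constant term and one of the two parities become unnecessary, but the Müntz condition stays. The obstruction lies in the lengths of the feature vectors. Normalizing a kernel does not affect its own universality [15, Lemma 4.55], yet by Theorem 2.3 it repairs each of our counterexamples for every non-polynomial $K$.

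Two questions remain open. The counterexample in Theorem 2.1 depends on $K$, and we do not know whether one kernel can serve for all $K$ that violate the Müntz condition. In Theorem 2.5 the series $K$ is produced by the proof, and we do not know exactly which series suffice under a given non-summable bound on $E_m$.

## 4 Proofs

By the Hahn–Banach theorem, a continuous kernel is universal if and only if its double integral with respect to every measure $\mu\ne0$ is positive. It is characteristic if and only if this holds whenever also $\mu(X)=0$, see [10, 14]. Suppose that $k(x,x')=\sum_lf_l(x)f_l(x')$ with continuous $f_l$ and bounded $\sum_l f_l^2$. Then
$$\iint K\circ k\,d\mu\,d\mu=\sum_{n\ge0}a_n\sum_{l_1,\dots,l_n}\Big(\int f_{l_1}\cdots f_{l_n}\,d\mu\Big)^2. \tag{3}$$
Taking an orthonormal basis of $H$, we see that if $K\circ k$ is not universal, then some $\mu\neq0$ annihilates $V_n$ for all $n\in\Lambda(K)$.

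**Lemma 4.1** *Let $k$ be continuous and pairwise strict, and let $u$ be a gauge.*

*i) The spaces $\mathcal P_m$ increase, $\mathcal P_m\mathcal P_l\subset\mathcal P_{m+l}$, and $\mathcal P:=\bigcup_m\mathcal P_m$ is dense in $C(X)$.*

*ii) Let $\Lambda'$ be either $\{p\ge1:2p\in\Lambda(K)\}$ or $\{p\ge1:2p+1\in\Lambda(K)\}$. If $K\circ k$ is not universal, then some non-zero measure annihilates $u^p\mathcal P_p$ for all $p\in\Lambda'$.*

**Proof:** i) We have $V_mV_l\subset V_{m+l}$ and $1\in\mathcal P_1$, which gives the first two claims. If all functions $fg/u$ with $f,g\in H$ agree at $x$ and $x'$, then the feature vectors of $x$ and $x'$ are proportional, so $x=x'$. The Stone–Weierstraß theorem now applies.

ii) Let $\mu\ne0$ annihilate $V_n$ for $n\in\Lambda(K)$. In the first case take $\mu$. In the second take $k(\cdot,x)\mu$ with $x\in\operatorname{supp}\mu$, which is non-zero because $k(x,x)>0$. ∎

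We say that a family of functions *interpolates* if no non-zero finitely supported measure annihilates it.

**Lemma 4.2** *Let $C\subset X$ be closed and let $\mathcal F$ be a countable interpolating family of continuous functions on $C$. Suppose that a measure $\mu\neq0$ on $C$ with $\mu(C)=0$ annihilates all products of $n$ members of $\mathcal F$, for every $n\in\Lambda(K)$. Then $K\circ k$ is not characteristic for some continuous strictly positive definite kernel $k$ on $X$. If $X\subset\mathbb R^d$ and the members of $\mathcal F$ have $C^\infty$ extensions to $\mathbb R^d$, then $k$ can be chosen $C^\infty$ on $\mathbb R^d$.*

**Proof:** Extend the members of $\mathcal F$ continuously to $X$. For each set in a countable base of $X\setminus C$, add a continuous function that is non-zero exactly on this set. The resulting family $(f_l)$ interpolates on $X$: the added functions rule out atoms outside $C$, and then $\mathcal F$ rules out atoms in $C$. Choose $\varepsilon_l>0$ with $\varepsilon_l\|f_l\|_\infty\le2^{-l}$. Then $k(x,x'):=\sum_l\varepsilon_l^2f_l(x)f_l(x')$ is continuous and strictly positive definite, and (3) vanishes for $\mu$.

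In the smooth case, use a base of balls in $\mathbb R^d\setminus C$, take all $f_l\in C_c^\infty(\mathbb R^d)$, and require $\varepsilon_l\|f_l\|_{C^l}\le2^{-l}$. ∎

We need the following theorem of Clarkson and Erdős [5] and Schwartz. For intervals away from the origin, see [9] and [2, Section 4.2].

**Theorem 4.3** *Let $\Gamma\subset\mathbb N_0$ satisfy $\sum_{n\in\Gamma\setminus\{0\}}1/n<\infty$, and let $0<a<b$. There is a constant $c$ such that every finite sum $f(s)=\sum_{n\in\Gamma}c_ns^n$ satisfies $|c_n|\le c\,a^{-n}\max_{[a,b]}|f|$ for all $n\in\Gamma$.*

Write $M_n(\nu):=\int s^n\,d\nu(s)$. By the Hahn–Banach theorem, there are measures $\varphi_n$, $n\in\Gamma$, on $[a,b]$ with
$$M_l(\varphi_n)=\delta_{ln}\quad(l\in\Gamma),\qquad\|\varphi_n\|\le c\,a^{-n}. \tag{4}$$
The next lemma uses them to delete the high moments of a measure and then to produce any number of disjointly supported copies.

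**Lemma 4.4** *Let $\Gamma$ be as in Theorem 4.3, let $\nu$ have compact support in an open interval $I\subset(1,2)$, and let $\varepsilon>0$. There is an $N_0$ such that, for all $N\ge N_0$, $L\in\mathbb N$ and $\delta>0$, there are pairwise disjoint sets $A_1,\dots,A_L\subset I$ and measures $\nu_l$ on $A_l$ with the following properties. Each $A_l$ consists of finitely many points and one closed interval of length less than $\delta$. Moreover, $\|\nu_l\|\le\|\nu\|+\varepsilon$, and for $n\in\Gamma$,*
$$M_n(\nu_l)=\begin{cases}M_n(\nu),&n\le N,\\0,&n>N.\end{cases} \tag{5}$$

**Proof:** Choose $r<a<b$ in $I$ with $\operatorname{supp}\nu\subset(1,r]$. With the measures (4) on $[a,b]$, put
$$\nu':=\nu-\sum_{n\in\Gamma,\,n>N}M_n(\nu)\varphi_n .$$
The sum has norm at most $c\|\nu\|\sum_{n>N}(r/a)^n$, which is below $\varepsilon/2$ for $N\ge N_0$. The measure $\nu'$ has the moments (5) and is supported in some interval $[r_0,b]\subset I$.

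Choose disjoint non-degenerate intervals $J_l=[\alpha_l,\beta_l]\subset I$ of length less than $\delta$ with $\alpha_l>b$. Let $\varphi_n^{(l)}$ be the measures (4) on $J_l$, with constant $c_l$. Partition $[r_0,b]$ into short non-degenerate intervals, and move the $\nu'$-mass of each to one of its points. This gives a finitely supported measure $\sigma_l$ with $\|\sigma_l\|\le\|\nu'\|$, and we can make its support avoid those of $\sigma_1,\dots,\sigma_{l-1}$. Put
$$\nu_l:=\sigma_l+\sum_{n\in\Gamma}M_n(\nu'-\sigma_l)\varphi_n^{(l)},\qquad A_l:=\operatorname{supp}\sigma_l\cup J_l .$$
Then (5) holds. The $n$-th summand has norm at most $2c_l\|\nu'\|(b/\alpha_l)^n$ and tends to zero with the mesh of the partition. By dominated convergence, the sum has norm below $\varepsilon/2$ if the partition is fine enough. ∎

It is essential that $N_0$ does not depend on $L$, because $L$ will come from the following classical result of Prouhet [20].

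**Lemma 4.5** *For all $b,D\in\mathbb N$ there are disjoint non-empty finite sets $B_0,\dots,B_{b-1}\subset\mathbb N_0$ such that $\sum_{t\in B_a}t^\alpha$ does not depend on $a$, for $\alpha=0,\dots,D$. Here $0^0:=1$.*

**Proof:** Assume $b\ge2$. Let $B_a$ consist of those $t<b^{D+1}$ whose digit sum in base $b$ is congruent to $a$ modulo $b$. For each $b$-th root of unity $\omega\ne1$, the function
$$\sum_a\omega^a\sum_{t\in B_a}e^{tz}=\prod_{i=0}^D\sum_{d=0}^{b-1}\omega^de^{db^iz}$$
has a zero of order at least $D+1$ at $z=0$. Differentiate $\alpha$ times and invert the discrete Fourier transform. ∎

***Proof of Theorem 2.1:*** *i) ⇒ ii).* Let $u(x):=k(x,x)$. One of the sets $\Lambda'$ in Lemma 4.1 satisfies $\sum_{p\in\Lambda'}1/p=\infty$. Suppose that $\mu$ annihilates $u^p\mathcal P_p$ for all $p\in\Lambda'$, and let $h\in\mathcal P_m$. The range of $u$ lies in a compact subinterval of $(0,\infty)$. By Müntz's theorem [2, Section 4.2], the constant $1$ is therefore a uniform limit of linear combinations of the $u^p$ with $p\in\Lambda'$, $p\ge m$. Hence $\int h\,d\mu=0$. Thus $\mu=0$, and Lemma 4.1 gives ii).

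The implication *ii) ⇒ iii)* is clear.

*iii) ⇒ i).* Assume that i) fails. Put $\Lambda_0:=\Lambda(K)\cup\{0\}$, fix $n_*\in\mathbb N\setminus\Lambda_0$, and let $\Gamma:=\Lambda_0\cup\{n_*\}$.

*Step 1: construction.* For $j\ge0$ we construct a finite family $\mathcal I_j$ of open intervals of length at most $2^{-j}$ with disjoint closures, and a measure $\mu_j$ with compact support in their union. For $j\ge1$ we also construct a function $\theta_j\in C^\infty(\mathbb R)$ that is constant on each member of $\mathcal I_j$. We start with $\mathcal I_0:=\{(1,2)\}$ and $\mu_0:=\varphi_{n_*}$, taken from (4) on $[5/4,7/4]$.

Let $\mathcal I_{j-1}=\{I_0,\dots,I_{b-1}\}$, and let $\nu_a$ be the restriction of $\mu_{j-1}$ to $I_a$. Choose $N_j\ge n_*$ so large that Lemma 4.4 applies to every $\nu_a$ with $\varepsilon=2^{-j}/b$ and $N=N_j$. Take the sets $B_a$ of Lemma 4.5 for $D=jN_j$, and let $L$ be their common cardinality. Lemma 4.4 with $\delta=2^{-j}$ gives disjoint sets $A_{a,t}\subset I_a$ and measures $\nu_{a,t}$ on them, which we index by $t\in B_a$. Define
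$$\mu_j:=\frac1L\sum_{a=0}^{b-1}\sum_{t\in B_a}\nu_{a,t}.$$
Surround the components of all sets $A_{a,t}$ by open intervals of length at most $2^{-j}$ whose closures are disjoint and lie in the respective $I_a$. These intervals form $\mathcal I_j$. Let $\theta_j$ be a smooth function that equals $t$ on the intervals around $A_{a,t}$. By construction,
$$\|\mu_j\|\le\|\mu_{j-1}\|+2^{-j},\qquad M_{n_*}(\mu_j)=M_{n_*}(\mu_{j-1})=1. \tag{6}$$

*Step 2: vanishing moments.* We claim that
$$\int s^n\theta_1^{\alpha_1}\cdots\theta_j^{\alpha_j}\,d\mu_j=0\qquad\text{for all }n\in\Lambda_0\text{ and integers }0\le\alpha_i\le in. \tag{7}$$
For $j=0$ this is (4). For $j\geq 1$, the function $\theta_1^{\alpha_1}\cdots\theta_{j-1}^{\alpha_{j-1}}$ has a constant value $\gamma_a$ on $I_a$, and the integral equals
$$\frac1L\sum_a\gamma_a\sum_{t\in B_a}t^{\alpha_j}M_n(\nu_{a,t}).$$
If $n>N_j$, every term vanishes by (5). If $n\le N_j$, then $M_n(\nu_{a,t})=M_n(\nu_a)$. Moreover $\alpha_j\le jN_j$, so $\sum_{t\in B_a}t^{\alpha_j}$ does not depend on $a$. The integral is then a multiple of $\sum_a\gamma_aM_n(\nu_a)$, which vanishes by (7) for $j-1$.

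*Step 3: the limit.* Let $C$ be the intersection of the decreasing compact sets $\bigcup_{I\in\mathcal I_j}\bar I$. By (6), the sequence $(\mu_j)$ has a weak\* cluster point $\mu$ with $M_{n_*}(\mu)=1$. It is supported in $C$. Consider
$$\mathcal F:=\{s\mapsto s\,\theta_j(s)^i:\ j\ge1,\ 0\le i\le j\}.$$
A product of $n\in\Lambda_0$ members of $\mathcal F$ is an integrand in (7) for all large $j$, so $\mu$ annihilates it. In particular $\mu(C)=0$.

Let $s_1,\dots,s_p\in C$ be distinct. For large $j\ge p$ they lie in different members of $\mathcal I_{j-1}$. Since the sets $B_a$ are disjoint, the numbers $\theta_j(s_1),\dots,\theta_j(s_p)$ are distinct. Vandermonde's determinant shows that $\mathcal F$ interpolates on $C$.

Finally, $C$ is compact and totally disconnected, so it embeds into the Cantor set, which embeds into every uncountable compact metric space. Lemma 4.2 shows that iii) fails. If $X\subset\mathbb R^d$ has an interior point, we embed $[1,2]$ affinely into $X$. The members of $\mathcal F$ then have $C^\infty$ extensions. ∎

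***Proof of Theorem 2.2:*** Let $\Lambda(K)$ be infinite, let $k$ be continuous and strictly positive definite, and suppose that $\mu\ne0$ annihilates $V_n$ for $n\in\Lambda(K)$. The countable compact set $\operatorname{supp}\mu$ has an isolated point $x_0$, and $\mu(\{x_0\})\neq0$. Choose $g\in H$ with $g(x_0)=1$. The compact set $Z:=\operatorname{supp}\mu\setminus\{x_0\}$ is non-empty, since $\mu$ annihilates a power of $g$.

By Baire's theorem in the space $\{f\in H:f(x_0)=0\}$, some $f$ in this space has no zero in $Z$. The countable compact set $(g/f)(Z)\subset\mathbb R$ has logarithmic capacity zero, hence Chebyshev constant zero [12]. So there is a real monic polynomial $R$ of some degree $D\geq1$ with $\max_Z|R(g/f)|<\|f\|_\infty^{-D}$. The homogeneous polynomial $q:=f^DR(g/f)$ in $f$ and $g$ lies in $V_D$, and it satisfies $q(x_0)=1$ and $\max_Z|q|<1$. Writing $n=iD+r$ with $0\le r<D$, we get
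$$0=\int q^ig^r\,d\mu\to\mu(\{x_0\})$$
as $n\to\infty$ in $\Lambda(K)$. This contradiction proves ii), and hence iii).

Now let $K$ be a polynomial of degree at most $N$. Let $\Gamma$ consist of $n_*:=2^{N+1}-1$ and of all $n\in\mathbb N_0$ with at most $N$ non-zero binary digits. The reciprocals of its positive members are summable. By Theorem 4.3 with $b=2$ and $a$ close to $2$, the unit ball of $\operatorname{span}\{s^n:n\in\Gamma\}\subset C[1,2]$ is equicontinuous on $[1,r]$ for every $r<2$. Hence there is a sequence $z_i\uparrow2$ in $[1,2)$ such that $\max_{[1,2]}|f|\le2\sup_i|f(z_i)|$ on this span.

The coefficient of $s^{n_*}$ is therefore represented by a measure $\mu$ on $C:=\{z_i:i\in\mathbb N\}\cup\{2\}$. This measure is non-zero and annihilates all products of at most $N$ members of $\mathcal F:=\{s^{2^l}:l\ge0\}$, including the empty product. The family $\mathcal F$ interpolates, because the largest atom of a finitely supported measure dominates as $l\to\infty$. Since $X$ contains a homeomorphic copy of $C$, Lemma 4.2 applies. ∎

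For Theorem 2.3 we use the partial sums $T_d(z):=\sum_{l<d}z^l/l!$. For real $z$ and integers $d\ge\max\{1,8|z|\}$ they satisfy
$$|e^{-z}T_d(z)-1|\le e^{2|z|}\frac{|z|^d}{d!}\le\Big(\frac{e^{5/4}}8\Big)^d\le2^{-d}. \tag{8}$$

**Lemma 4.6** *Under the assumptions of Theorem 2.3, there are a function $L\in\mathcal P$ and functions $G_p\in\mathcal P_{\lfloor p/2\rfloor}$ such that $u^pe^{-pL}G_p\to1$ uniformly as $p\to\infty$.*

**Proof:** The numbers $\eta_j:=E_{2^j}(k,u)+4^{-j}$ decrease, and $\sum_j2^j\eta_j<\infty$ by (2). Choose $L_j\in\mathcal P_{2^j}$ with $\|\log u-L_j\|_\infty\le\eta_j$. Then $R_j:=L_j-L_{j-1}$ satisfies $\|R_j\|_\infty\le2\eta_{j-1}$. Fix $i$ with $32\sum_{j\ge i}2^j\eta_j\le1/4$, and put $L:=L_i$.

Let $c\ge6$ be an integer. For large $p$ put $J:=\lfloor\log_2p\rfloor-c$ and
$$G:=\prod_{j=i+1}^JT_{d_j}(-pR_j),\qquad d_j:=\lceil16p\eta_{j-1}\rceil+J-j+c .$$
Then $G\in\mathcal P_{\lfloor p/2\rfloor}$, because
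$$\sum_{j=i+1}^J2^j(d_j-1)\le32p\sum_{j\ge i}2^j\eta_j+2^{J+1}(1+c)\le\frac p4+\frac p4 .$$
Moreover,
$$u^pe^{-pL}G=e^{p(\log u-L_J)}\prod_{j=i+1}^Je^{pR_j}T_{d_j}(-pR_j).$$
The first factor tends to $1$ uniformly, since $p\eta_J\le2^{c+1}2^J\eta_J\to0$. By (8), the product differs from $1$ by at most $\exp(\sum_j2^{-d_j})-1\le\exp(2^{1-c})-1$. As $c$ is arbitrary and $L$ does not depend on it, the assertion follows. ∎

***Proof of Theorem 2.3:*** Suppose that $K\circ k$ is not universal. By Lemma 4.1, some $\mu\ne0$ annihilates $u^p\mathcal P_p$ for infinitely many $p$. Let $S:=\operatorname{supp}\mu$, and take $L\in\mathcal P_m$, $m\geq1$, and $G_p$ from Lemma 4.6. Put $A:=\max_SL$ and $W:=A-L$, so that $\min_SW=0$. Choose $\delta\in(0,1/(4m))$ with $|\mu|(\{W=\delta\})=0$.

Fix $h\in\mathcal P$. For large $p$, the function
$$F_p:=e^{-pA}u^pG_p\,T_{\lceil\delta p\rceil}(pW)\,h=\big(u^pe^{-pL}G_p\big)\cdot\big(e^{-pW}T_{\lceil\delta p\rceil}(pW)\big)\cdot h$$
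belongs to $u^p\mathcal P_p$. At $x\in S$, the middle factor is the probability that a Poisson variable with mean $pW(x)$ is less than $\lceil\delta p\rceil$. It lies in $[0,1]$, tends to $1$ if $W(x)<\delta$, and tends to $0$ if $W(x)>\delta$. Dominated convergence gives $\int_{\{W<\delta\}}h\,d\mu=0$.

Since $\mathcal P$ is dense, $\mu$ vanishes on the open set $\{W<\delta\}$. This set meets $S$, a contradiction. ∎

***Proof of Corollary 2.4:*** Let $u:=\|\rho\|^2$ and $\theta:=\rho/\|\rho\|$ near $X$. The functions $\langle\theta,a\rangle\langle\theta,b\rangle$, for vectors $a$ and $b$, are of class $C^{1,\alpha}$, and their restrictions to $X$ lie in $\mathcal P_1$. They separate the points of $X$, as the choice $a=b=\theta(x)$ shows. For $x\in X$ and $v\ne0$, the vector $\partial_v\theta(x)$ is non-zero and orthogonal to $\theta(x)$. So the choice $a=\theta(x)$, $b=\partial_v\theta(x)$ gives a function with non-zero derivative in direction $v$.

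Consequently, near each point of $X$ some of these functions form a $C^{1,\alpha}$ chart. Finitely many such charts cover $X$. The pairs of points not contained in a common chart form a compact set off the diagonal, so finitely many further functions separate them. Together we obtain a map $h=(h_1,\dots,h_N)$ that is injective on $X$.

In each chart, $\log u$ is a $C^{1,\alpha}$ function of $h$. Since $h$ is a homeomorphism from $X$ onto $h(X)$, a partition of unity in $\mathbb R^N$ gives a compactly supported $F\in C^{1,\alpha}(\mathbb R^N)$ with $\log u=F\circ h$ on $X$. By Jackson's theorem, polynomials of degree at most $m$ approximate $F$ on a cube containing $h(X)$ with error $O(m^{-1-\alpha})$. Their compositions with $h$ lie in $\mathcal P_m$, so (2) holds. ∎

For the last proof, let $\mathcal T_n$ be the space of real trigonometric polynomials of degree at most $n$. For $h>0$, let $\Pi_h$ be the Poisson operator, which multiplies the $l$-th Fourier coefficient by $e^{-h|l|}$. We consider functions $Q\in C(\mathbb T)$ such that
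$$\sup_{h>0}\frac{\Pi_hQ(y)-Q(y)}h=\infty\qquad\text{for all }y\text{ in a dense set }Y\subset\mathbb T. \tag{9}$$
Distances below refer to the supremum norm.

**Lemma 4.7** *Let $U\subset C(\mathbb T)$ be a finite-dimensional subspace, let $g\in C(\mathbb T)$, and let $D\in\mathbb N$.*

*i) If $Q$ satisfies (9), then $\operatorname{dist}(g,U+e^{nQ}\mathcal T_{Dn})\to\operatorname{dist}(g,U)$ as $n\to\infty$.*

*ii) Let $U[N,D]$ be the span of the functions $y\mapsto f(y)\tau(Ny)$ with $f\in U$ and $\tau\in\mathcal T_D$. Then $\operatorname{dist}(g,U[N,D])\to\operatorname{dist}(g,U)$ as $N\to\infty$.*

**Proof:** Both spaces contain $U$, so only lower bounds are needed.

i) For $\tau\in\mathcal T_{Dn}\setminus\{0\}$, the function $|\tau(y)|$ is a constant times a product of at most $2Dn$ factors $|1-we^{iy}|$ with $|w|\le1$. For $|z|\le1$ and $0<r<1$ we have
$$|1-rz|^2-r|1-z|^2=(1-r)(1-r|z|^2)\ge0 .$$
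The operator $\Pi_h$ maps $\log|1-we^{iy}|$ to $\log|1-e^{-h}we^{iy}|$. Hence $\log|\tau|\le\Pi_h\log|\tau|+Dnh$. If $\|e^{nQ}\tau\|_\infty\le1$, then $\Pi_h\log|\tau|\le-n\Pi_hQ$, and so
$$|e^{nQ(y)}\tau(y)|\le\exp\big(n\,[\,Q(y)-\Pi_hQ(y)+Dh\,]\big).$$
By (9), every bounded sequence $v_n\in e^{nQ}\mathcal T_{Dn}$ thus tends to zero at each point of $Y$.

Suppose that $\|g-f_n-v_n\|_\infty\le d$ along a subsequence, with $f_n\in U$ and $v_n\in e^{nQ}\mathcal T_{Dn}$. If $(f_n)$ were unbounded, dividing by $\|f_n\|_\infty$ and passing to a limit would give a function of norm one in $U$ that vanishes on $Y$. This is impossible. So we may assume that $f_n\to f\in U$ and that $(v_n)$ is bounded. Then $|g-f|\le d$ on $Y$, and hence everywhere.

ii) Let $\mathcal G$ be the finite-dimensional space of functions on $\mathbb T^2$ spanned by $g(y)$ and the products $f(y)\tau(z)$. Every point of $\mathbb T^2$ is within $2\pi/N$ of the curve $\{(y,Ny)\}$, and the unit ball of $\mathcal G$ is equicontinuous. Hence $\sup_y|G(y,Ny)|\ge(1-o(1))\|G\|_\infty$, uniformly for $G\in\mathcal G$. If $G(y,z)=g(y)-\sum_if_i(y)\tau_i(z)$, averaging over $z$ gives $\|G\|_\infty\ge\operatorname{dist}(g,U)$. ∎

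***Proof of Theorem 2.5:*** *Step 1: every $Q$ with (9) admits $\kappa$ and $K$ satisfying ii) and iii).* Let $g:=\cos$, let $U_0$ be the constants, and put $\Sigma_0:=\{0,1\}$ and $n_0:=N_0:=1$. Then $\operatorname{dist}(g,U_0)=1$.

Suppose that $\operatorname{dist}(g,U_{j-1})>1/2$, and put $D_j:=\max\Sigma_{j-1}$. By Lemma 4.7 we can choose first an integer $n_j>n_{j-1}$ and then a prime $N_j>N_{j-1}$ such that
$$U_j:=\big(U_{j-1}+e^{n_jQ}\mathcal T_{D_jn_j}\big)[N_j,\,jn_j]$$
satisfies $\operatorname{dist}(g,U_j)>1/2$. Put $\Sigma_j:=\Sigma_{j-1}\cup\{N_j,2N_j,\dots,jN_j\}$. With $\Sigma:=\bigcup_j\Sigma_j$, define
$$\kappa(y,y'):=c\sum_{l\in\Sigma}e^{-l^2}\cos l(y-y'),\qquad K(t):=\sum_{j\ge1}\frac{t^{n_j}}{n_j!},$$
where $c$ is chosen to make $\kappa(y,y)=1$.

A non-zero element of $\mathbb T$ is annihilated by at most one prime. So if $y_1,\dots,y_p$ are distinct, then $N_jy_1,\dots,N_jy_p$ are distinct for large $j$. Since $\mathcal T_j$ interpolates at $2j+1$ points, $\kappa$ is strictly positive definite.

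Up to positive factors, the features of $k$ are $e^{Q(y)}\cos ly$ and $e^{Q(y)}\sin ly$ with $l\in\Sigma$. A product of $n_i$ of them has the form
$$e^{n_iQ(y)}\tau(y)\prod_{j=i}^J\tau_j(N_jy),\qquad\tau\in\mathcal T_{D_in_i},\quad\tau_j\in\mathcal T_{jn_i}\subset\mathcal T_{jn_j},$$
for some $J\geq i$, and so it lies in $U_J$. Since $\bigcup_jU_j$ is not dense, some $\mu\ne0$ annihilates all these products and the constants. By (3), ii) holds.

The non-zero measure $e^{n_iQ}\mu$ annihilates all products of $n_i$ features of $\kappa$. One of these features is constant, so it annihilates all shorter products as well. As $n_i\to\infty$, this gives iii).

*Step 2: a function $Q$ with (9) and i).* Replace $e_m$ by $\min\{e_m,1/m\}$. By Cauchy's condensation test the series still diverges, and now $e_m\to0$. Put
$$Q(y):=\sum_{j\ge0}\ell_j\cos(3^jy),\qquad\ell_j:=\tfrac12\big(e_{3^j}-e_{3^{j+1}}\big)\ge0 .$$
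We have $\log u=2Q$, and $\mathcal P_m\supset\mathcal T_{2m}$ because $0,1\in\Sigma$. Hence $E_m(k,u)\le2\sum_{3^j>2m}\ell_j\le e_m$, which is i). Furthermore,
$$\sum_j3^j\ell_j\ge\frac23\sum_j\ell_j\sum_{i\le j}3^i=\frac13\sum_i3^ie_{3^i}=\infty .$$
The points $y=(2a+1)\pi/3^i$, with $a\in\mathbb Z$ and $i\in\mathbb N$, are dense, and they satisfy $\cos(3^jy)=-1$ for $j\ge i$. At such a point,
$$\frac{\Pi_hQ(y)-Q(y)}h=\sum_{j\ge i}\ell_j\frac{1-e^{-3^jh}}h+O(1)\to\infty\qquad(h\downarrow0).$$

*Step 3: a $C^1$ function with (9).* Let
$$q(y):=-\sum_{l\ge2}\frac{\cos ly}{l^2\log l},\qquad f(y):=\sum_{l\ge2}\frac{\cos ly}{l\log l}\in L_2(\mathbb T).$$
We use two facts from [22, Section V.1]. A sine series with decreasing coefficients $b_l=o(1/l)$ converges uniformly, so $q\in C^1(\mathbb T)$. A series $b_0/2+\sum_{l\geq1} b_l\cos ly$ whose coefficients form a convex null sequence is non-negative, so $f\ge-B$ for some $B>0$.

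Now $(\Pi_hq-q)/h=h^{-1}\int_0^h\Pi_tf\,dt\ge-B$ everywhere, and at $y=0$ this quotient tends to $\infty$ as $h\downarrow0$. For a dense sequence $(y_i)_{i\ge1}$, the function $Q:=\sum_i2^{-i}q(\cdot-y_i)$ is therefore of class $C^1$ and satisfies (9).

The features of $\kappa$ form a smooth map $\theta$ into the unit sphere of $\ell_2$. Its derivative is orthogonal to $\theta$ and never vanishes, because $1\in\Sigma$. So $\rho:=e^Q\theta$ is a $C^1$ feature map of $k$ with $\rho'(y)\notin\mathbb R\rho(y)$ for all $y$. ∎
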